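\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Hnew}{\mathcal{H}_{\mathrm{new}}}
\newcommand{\Ltrain}{\mathcal{L}_{\mathrm{train}}}
\newcommand{\Ltest}{\mathcal{L}_{\mathrm{test}}}
\newcommand{\fold}{f^{*}_{\mathrm{old}}}
\newcommand{\fnew}{f_{\mathrm{new}}}
\newcommand{\fpop}{\tilde f_{\mathrm{pop}}}
\newcommand{\DRtest}{\Delta_R^{\mathrm{test}}}
\newcommand{\DERM}{\Delta_{\mathrm{ERM}}}

\title{A Covering-Free Proof of the Test-Risk Guarantees\\ for Depth Expansion in Normalized Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

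\begin{abstract}
A residual block added to a trained network is guaranteed to help on unseen data once its gain outweighs the sampling error of the larger model. Cheng et al.\ (2026) made this precise in three theorems, which they proved through covering numbers and Rademacher complexity. We prove all three, under the same assumptions, by examining a single network with uniformly random weights. If some weight vector generalizes badly, so does every point in a shrunken copy of the convex parameter set around it, and the random network falls in that copy with a probability that does not depend on the data. Hoeffding's inequality for the random network then finishes the argument. No net is constructed or counted, and no symmetrization or change of measure is used. The resulting bounds have at most half the original generalization cost, and their test-sample terms do not involve the size of the network.
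\end{abstract}

\section{Introduction}

Deeper networks often have lower test loss, but a larger hypothesis class also has more room to overfit. \citet{cheng2026} quantify this tradeoff for a normalized residual network into which one block is inserted. A small step in a descent direction of the new block gives a comparison network, which they call a \emph{jumpboard model}. Their three main theorems say that the final network beats the old one when the jumpboard margin and the subsequent training gain together exceed an explicit generalization cost.

Nearly all the work in these theorems lies in bounding the generalization gap uniformly over the weights. The original proof covers the parameter set by a finite net, applies Massart's lemma, and invokes the empirical Rademacher bound, which itself rests on symmetrization and McDiarmid's inequality. A familiar shortcut applies Hoeffding's inequality at every point of the net. One still has to construct the net and bound its size by a packing argument.

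In this paper we dispense with the net. The parameter set $\Theta\subset\mathbb R^d$ is cut out by norm constraints, so it is convex. For each $W\in\Theta$ and $0<\alpha\le1$ it therefore contains $(1-\alpha)W+\alpha\Theta$, a set occupying exactly the fraction $\alpha^d$ of its volume. The argument runs
\[
\text{one bad network}
\;\longrightarrow\;
\text{a fraction $\alpha^d$ of bad networks}
\;\longrightarrow\;
\text{Hoeffding for a random network}.
\]

We make three contributions. First, we obtain the uniform bound by estimating one probability in two ways. Second, we derive all three theorems from this bound and one further use of Hoeffding's inequality. The proof is complete, including the sensitivity of the network to its weights and the constants of the normalization layers. Third, we record the sharper constants that come out of it.

\section{Related Work}

The framework, the jumpboard construction and the comparison of risks through the jumpboard model are due to \citet{cheng2026}. \citet{zhang2026} sharpen the accompanying gradient-alignment estimate and keep the generalization step unchanged, while \citet{liu2026} characterize when a descent direction exists. The shortest earlier route to the uniform bound that we know is the net-and-Hoeffding argument \citep[Section~14.4]{petersen2024}; see also \citet{cucker2002}. \citet{long2020} combine nets with parameter-Lipschitz estimates of the kind in our Lemma~\ref{lem:sens}. PAC-Bayes bounds with uniform priors also measure complexity by a volume ratio \citep[Example~4.7]{alquier2021}.

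Both ideas behind our Lemma~\ref{lem:unif} are classical. Bounding a random supremum by showing that it is nearly attained on a set of substantial measure is the method of \citet{salem1954}; see \citet[Chapter~6]{kahane1985}. Shrinking a convex set toward a distinguished point is the device of \citet{blum1999} for universal portfolios, used for general convex sets by \citet{hazan2007}. Our contribution is to combine them into a proof of the depth-expansion theorems. Appendix~\ref{app:related} compares the available proofs.

\section{Notation and Assumptions}
\label{sec:notation}

Let $S_{\mathrm{train}}\sim\mathcal D^M$ and $S_{\mathrm{test}}\sim\mathcal D^K$ be independent samples, and fix $\delta\in(0,1)$. For a model $f$, let $R(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$, and let $\mathcal L_S(f)$ be its average loss on a sample $S$. The averages on the two samples are $\Ltrain$ and $\Ltest$. All maps are measurable.

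We parameterize the expanded network as in Lemma~1 of \citet{cheng2026}, where their generalization cost originates. It has $L$ layers, counting the inserted one, and computes
\[
z_0=x,\qquad z_{l+1}=\mathcal N_l\bigl(z_l+h_l(z_l;W_l)\bigr)\quad(0\le l<L),\qquad f_W(x)=\phi(z_L),
\]
where $z_l\in\mathbb R^N$ and $\phi$ is a fixed output map. The weights range over the compact convex set
\[
\Theta=\{(W_0,\dots,W_{L-1}):\ \|W_l\|_\sigma\le s_l,\ \|W_l\|_F\le b_l\ \text{for all }l\}\subset\mathbb R^d,
\]
and the expanded class satisfies $\Hnew\subseteq\{f_W:W\in\Theta\}$. We take the radii to be positive, so that $\Theta$ has positive volume. A layer with a zero radius has no free weights and can be left out of $d$.

The reference model $\fold=f_{\mathrm{top}}\circ f_{\mathrm{bot}}$ is fixed and is split at the insertion point. With $z=f_{\mathrm{bot}}(x)$, inserting a block $h_\theta$ with $h_0=0$ gives $f^{\theta}(x)=f_{\mathrm{top}}(z+h_\theta(z))$, so $f^0=\fold$. A direction $v$ is admissible if $f^{\eta v}\in\Hnew$ for all small $\eta\ge0$.

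We keep the original numbering of the assumptions. Assumption~3 concerns gradient covariances, plays no part in the three theorems, and is omitted.

\textbf{Assumption 1 (differentiability).}
For admissible $v$, the function $\eta\mapsto R(f^{\eta v})$ is differentiable at $0$, with derivative
$a(v)=\mathbb E\bigl[\nabla_z\ell(f_{\mathrm{top}}(z),y)^\top\,\partial_\theta h_\theta(z)|_{\theta=0}\,v\bigr]$.

\textbf{Assumption 2 (loss and output map).}
The loss takes values in $[0,B_\ell]$ and is $L_\ell$-Lipschitz in the prediction. The map $\phi$ is $L_{\mathrm{top}}$-Lipschitz.

\textbf{Assumption 4 (layers).}
For weights in $\Theta$:
(i) $h_l(\cdot\,;W_l)$ is $s_l$-Lipschitz;
(ii) $\|h_l(z;W_l)-h_l(z;W_l')\|\le L_l^{(p)}\|W_l-W_l'\|_F\|z\|$;
(iii) $\mathcal N_l$ is RMSNorm or LayerNorm, and every vector it rescales has norm at least $r_{\min}>0$;\footnote{For LayerNorm this is the centered vector. \citet{cheng2026} write the bound before centering, but without a stabilizing constant LayerNorm is undefined at constant vectors of any norm.}
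(iv) $\|x\|\le B_x$.

\textbf{Assumption 4$\epsilon$ (stabilized normalization).}
Parts (i), (ii) and (iv) hold, and all reachable inputs $a,a'$ of $\mathcal N_l$ satisfy
\begin{equation}
\label{eq:norm}
\|\mathcal N_l(a)-\mathcal N_l(a')\|\le c_l\|a-a'\|,\qquad \|\mathcal N_l(a)\|\le B_{\mathrm{norm}}.
\end{equation}
Assumption~4 also implies \eqref{eq:norm}, as Appendix~\ref{app:norm} shows, so we treat the two alternatives together.

\textbf{Condition 1 (descent direction).}
Some admissible $v_{\mathrm{pop}}$ has $a(v_{\mathrm{pop}})<0$.

By Assumption~1, $R(f^{\eta v_{\mathrm{pop}}})=R(\fold)+\eta\,a(v_{\mathrm{pop}})+o(\eta)$. We may therefore fix a deterministic $\eta_0>0$ for which the \emph{population jumpboard model} $\fpop=f^{\eta_0v_{\mathrm{pop}}}\in\Hnew$ has a positive margin
\[
\Delta_R:=R(\fold)-R(\fpop)>0.
\]
The \emph{training-set jumpboard model} $\tilde f_S\in\Hnew$ is obtained by a step along a descent direction of $\Ltrain$. Our proof allows it to be any member of $\Hnew$ chosen from the training set.

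\textbf{Condition 2 (selection).}
The final model $\fnew\in\Hnew$ is chosen from the training set, possibly with independent randomness, and
$\Ltrain(\fnew)\le\Ltrain(\tilde f)-\DERM$.
Here $\tilde f$ is the jumpboard model in use, and $\DERM\ge0$ may be random.

Finally, put $B_*=\max\{B_x,B_{\mathrm{norm}}\}$, $\bar b=\max_l b_l$, and
\[
\Lambda_l=L_{\mathrm{top}}L_l^{(p)}B_*c_l\prod_{k>l}c_k(1+s_k),\qquad A=\bar b\,L\,L_\ell\max_l\Lambda_l .
\]
The generalization term of \citet[Corollary~2]{cheng2026} at sample size $m$ is the number
\begin{equation}
\label{eq:eps}
\epsilon_m=2B_\ell\sqrt{\frac{2d\log(1+2A/\rho)}{m}}+2\rho+3B_\ell\sqrt{\frac{\log(2/\delta)}{2m}},
\end{equation}
where $\rho>0$ is any deterministic choice, such as $m^{-1/2}$.

\section{Main Results}

The following are Theorems~1--3 of \citet{cheng2026} with smaller error terms. We work under Assumptions~1 and~2, one of Assumptions~4 and~4$\epsilon$, and Conditions~1 and~2.

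\begin{theorem}[Population risk]
\label{thm:pop}
Let $\tilde f=\fpop$. With probability at least $1-\delta$,
\[
R(\fnew)\le R(\fold)-\Delta_R-\DERM+\epsilon_M .
\]
On this event, $\Delta_R+\DERM>\epsilon_M$ implies $R(\fnew)<R(\fold)$.
\end{theorem}

\begin{theorem}[Test risk with a population margin]
\label{thm:A}
Let $\tilde f=\fpop$. With probability at least $1-\delta-\exp\bigl(-K\Delta_R^2/(8B_\ell^2)\bigr)$,
\[
\Ltest(\fnew)\le\Ltest(\fold)-\frac{\Delta_R}{2}-\DERM+\epsilon_M .
\]
On this event, $\Delta_R/2+\DERM>\epsilon_M$ implies $\Ltest(\fnew)<\Ltest(\fold)$.
\end{theorem}

\begin{theorem}[Test risk with a random margin]
\label{thm:B}
Let $\tilde f=\tilde f_S$, and set $\DRtest=\Ltest(\fold)-\Ltest(\tilde f_S)$ and $\kappa_K=B_\ell\sqrt{2\log(1/\delta)/K}$. With probability at least $1-2\delta$,
\[
\Ltest(\fnew)\le\Ltest(\fold)-\DRtest-\DERM+\epsilon_M+\kappa_K .
\]
On this event, $\DRtest+\DERM>\epsilon_M+\kappa_K$ implies $\Ltest(\fnew)<\Ltest(\fold)$. Assumption~1 and Condition~1 are not needed here. With $\epsilon_K$ in place of $\kappa_K$, the statement holds even if $\tilde f_S$ and $\fnew$ depend on the test set.
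\end{theorem}

The last term of \eqref{eq:eps} shows that $\kappa_K\le\epsilon_K$. Each theorem therefore implies its original form:
\begin{center}
\small
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{c}{\citet{cheng2026}} & \multicolumn{2}{c}{This paper}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
& Cost & Failure probability & Cost & Failure probability\\
\midrule
Theorem 1 & $2\epsilon_M$ & $2\delta$ & $\epsilon_M$ & $\delta$\\
Theorem 2 & $2\epsilon_M$ & $2\delta+6e^{-K\Delta_R^2/(8B_\ell^2)}$ & $\epsilon_M$ & $\delta+e^{-K\Delta_R^2/(8B_\ell^2)}$\\
Theorem 3 & $2(\epsilon_M+\epsilon_K)$ & $3\delta$ & $\epsilon_M+\kappa_K$ & $2\delta$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof Roadmap}

Besides Fubini's theorem, we quote one result \citep[Theorem~2]{hoeffding1963}: if $\bar X$ is the average of $m$ independent random variables, each confined to an interval of length $b$, then
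\begin{equation}
\label{eq:hoeffding}
\Prob(\bar X-\mathbb E\bar X>t)\le e^{-2mt^2/b^2}\qquad(t>0).
\end{equation}

\textbf{The loss varies little on a shrunken copy.}
One forward recursion shows that the loss at any point of $(1-\alpha)W+\alpha\Theta$ is within $2\alpha A$ of the loss at $W$. This is Lemma~\ref{lem:sens} in Appendix~\ref{app:sens}.

\textbf{A random network detects a large gap.}
Draw $U$ uniformly from $\Theta$, independently of the data. Choose $t$ so that, by \eqref{eq:hoeffding}, the generalization gap of $f_U$ exceeds $t$ with probability at most $\delta\alpha^d$. If any network has a gap above $t+4\alpha A$, then $f_U$ has a gap above $t$ with conditional probability at least $\alpha^d$. Such a network thus exists with probability at most $\delta$. This is Lemma~\ref{lem:unif} in Appendix~\ref{app:unif}.

\textbf{The test set sees only two models.}
Lemma~\ref{lem:unif} and Condition~2 give Theorem~\ref{thm:pop}. After training, $\fnew$ is a fixed function, and \eqref{eq:hoeffding} applies to the difference between its test loss and that of a second model. Taking $\fold$ gives Theorem~\ref{thm:A}, and taking $\tilde f_S$ gives Theorem~\ref{thm:B}. Appendix~\ref{app:main} has the details.

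\section{Roles of Depth, Width, and Data}

\textbf{Depth and width.}
The inserted block supplies the margin. The architecture enters the statistical argument only through $\alpha^d=(1+4A/\rho)^{-d}$, a lower bound on the chance that random weights reproduce the trained network's loss to within $\rho/2$ on every example.

\textbf{Data.}
Only the training sample has to pay for this factor. Making $\kappa_K$ at most $\varepsilon$ takes $K\ge2B_\ell^2\log(1/\delta)/\varepsilon^2$ test points at every depth and width. By contrast, $\epsilon_K\le\varepsilon$ forces $K\ge8B_\ell^2d\log(1+2A/\rho)/\varepsilon^2$.

\section{Discussion and Conclusion}

The depth-expansion theorems follow from a Lipschitz recursion, the scaling of volume, and Hoeffding's inequality. Our aim has been a simpler proof. The rate in $d$ and $M$ is unchanged, and a direct net argument would give comparable constants. As in the original statements, strict improvement is conditional on the gains exceeding the cost. The sign of $\DRtest$ is a separate question, for which we refer to \citet{cheng2026} and \citet{zhang2026}.

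\begin{thebibliography}{13}

\bibitem[Alquier(2021)]{alquier2021}
Pierre Alquier.
\newblock User-friendly introduction to PAC-Bayes bounds.
\newblock \emph{arXiv:2110.11216}, 2021.

\bibitem[Blum and Kalai(1999)]{blum1999}
Avrim Blum and Adam Kalai.
\newblock Universal portfolios with and without transaction costs.
\newblock \emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Cheng et~al.(2026)]{cheng2026}
Daning Cheng, Zeyu Liu, Jun Sun, Fen Xia, Boyang Zhang, Dongping Liu, and Yunquan Zhang.
\newblock A qualitative test-risk mechanism for scaling behavior in normalized residual networks.
\newblock \emph{arXiv:2605.08297}, 2026.

\bibitem[Cucker and Smale(2002)]{cucker2002}
Felipe Cucker and Steve Smale.
\newblock On the mathematical foundations of learning.
\newblock \emph{Bulletin of the American Mathematical Society}, 39:1--49, 2002.

\bibitem[Hazan et~al.(2007)]{hazan2007}
Elad Hazan, Amit Agarwal, and Satyen Kale.
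\newblock Logarithmic regret algorithms for online convex optimization.
\newblock \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kahane(1985)]{kahane1985}
Jean-Pierre Kahane.
\newblock \emph{Some Random Series of Functions}.
\newblock Cambridge University Press, second edition, 1985.

\bibitem[Liu et~al.(2026)]{liu2026}
Zeyu Liu, Jinhao Zhang, Yunquan Zhang, Guangming Tan, Xiang Gao, Fangming Liu, and Daning Cheng.
\newblock Quantifying depth sufficiency in residual neural networks: A first-order criterion.
\newblock \emph{arXiv:2608.14664}, 2026.

\bibitem[Long and Sedghi(2020)]{long2020}
Philip~M. Long and Hanie Sedghi.
\newblock Generalization bounds for deep convolutional neural networks.
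\newblock In \emph{International Conference on Learning Representations}, 2020.

\bibitem[McShane(1934)]{mcshane1934}
Edward~J. McShane.
\newblock Extension of range of functions.
\newblock \emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem[Petersen and Zech(2024)]{petersen2024}
Philipp Petersen and Jakob Zech.
\newblock Mathematical theory of deep learning.
\newblock \emph{arXiv:2407.18384}, 2024.

\bibitem[Salem and Zygmund(1954)]{salem1954}
Rapha\"el Salem and Antoni Zygmund.
\newblock Some properties of trigonometric series whose terms have random signs.
\newblock \emph{Acta Mathematica}, 91:245--301, 1954.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Jinhao Zhang, Zeyu Liu, Zicheng Yan, Yunquan Zhang, Guangming Tan, Fangming Liu, and Daning Cheng.
\newblock Mechanisms of width scaling in normalized residual networks: The effective alignment dimension.
\newblock \emph{arXiv:2607.24887}, 2026.

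\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

Every proof in Table~\ref{tab:compare} starts from a parameter-Lipschitz estimate, and the table lists what it needs after that. The covering bound in the first two rows is itself proved by the scaling of volume, applied to disjoint balls around a maximal separated set. Our proof applies that scaling directly and omits the construction built on it.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{lYY}
\toprule
\textbf{Proof} & \textbf{Geometry} & \textbf{Probability}\\
\midrule
\citet{cheng2026} & Covering bound for each layer; product of the nets & Massart's lemma; symmetrization; McDiarmid's inequality\\
Net and Hoeffding & Maximal separated set; its covering property; packing bound by volume & Hoeffding's inequality; union bound over the net\\
PAC-Bayes & A local posterior and its relative entropy & Exponential moment; Fubini; change of measure; return from the posterior to one model\\
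This paper & Volume of $(1-\alpha)W+\alpha\Theta$ & Hoeffding's inequality; Fubini\\
\bottomrule
\end{tabularx}
\caption{Ingredients of four proofs of a uniform generalization bound.}
\label{tab:compare}
\end{table}

\section{Proof of Lemma~\ref{lem:sens}}
\label{app:sens}

\begin{lemma}[Sensitivity to the weights]
\label{lem:sens}
For all $W,W'\in\Theta$ and all $(x,y)$,
\begin{equation}
\label{eq:lip}
|\ell(f_W(x),y)-\ell(f_{W'}(x),y)|\le L_\ell\sum_{l=0}^{L-1}\Lambda_l\|W_l-W_l'\|_F .
\end{equation}
If $0<\alpha\le1$ and $W'\in(1-\alpha)W+\alpha\Theta$, the right side is at most $2\alpha A$.
\end{lemma}

\begin{proof}
Let $z_l$ and $z_l'$ be the hidden states of the two networks on input $x$. All have norm at most $B_*$. By \eqref{eq:norm} and parts (i) and (ii) of Assumption~4,
\[
\|z_{l+1}-z_{l+1}'\|\le c_l(1+s_l)\|z_l-z_l'\|+c_lL_l^{(p)}B_*\|W_l-W_l'\|_F .
\]
Iterating from $z_0=z_0'$ and multiplying by $L_\ell L_{\mathrm{top}}$ gives \eqref{eq:lip}. If $W'=(1-\alpha)W+\alpha V$ with $V\in\Theta$, then $\|W_l-W_l'\|_F=\alpha\|W_l-V_l\|_F\le2\alpha\bar b$ for every $l$.
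\end{proof}

\section{Proof of Lemma~\ref{lem:unif}}
\label{app:unif}

\begin{lemma}[Uniform bound from one random network]
\label{lem:unif}
With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $W\in\Theta$ satisfies $|R(f_W)-\mathcal L_S(f_W)|\le\epsilon_m/2$.
\end{lemma}

\begin{proof}
Write $Z(S,W)=|R(f_W)-\mathcal L_S(f_W)|$, and set
\[
\alpha=\frac1{1+4A/\rho},\qquad t=B_\ell\sqrt{\frac{d\log(1/\alpha)+\log(2/\delta)}{2m}} .
\]
Since $1/\alpha\le(1+2A/\rho)^2$ and the square root is subadditive, comparison with \eqref{eq:eps} gives $t+\rho\le\epsilon_m/2$. So it suffices to show that $E=\{S:\sup_W Z(S,W)>t+\rho\}$ has probability at most $\delta$. By \eqref{eq:lip}, $Z$ is continuous in $W$, which makes $Z$ jointly measurable and $E$ measurable.

Draw $U$ uniformly from $\Theta$, independently of $S$. We estimate $p=\Prob\bigl(Z(S,U)>t\bigr)$ by integrating in both orders.

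\paragraph{Step 1: Fix the weights.}
For each value of $U$, apply \eqref{eq:hoeffding} to both tails of $\mathcal L_S(f_U)$. This gives
\[
p\le2e^{-2mt^2/B_\ell^2}=\delta\alpha^d .
\]

\paragraph{Step 2: Fix the sample.}
For $S\in E$, take $W$ with $Z(S,W)>t+\rho$. The set $(1-\alpha)W+\alpha\Theta$ lies in $\Theta$ by convexity, and its volume is $\alpha^d\operatorname{vol}(\Theta)$. By Lemma~\ref{lem:sens}, the population risk and the sample loss on this set are each within $2\alpha A\le\rho/2$ of their values at $W$. Thus $Z(S,\cdot)>t$ throughout the set, and
\[
p\ge\alpha^d\,\Prob(E).
\]
The two estimates give $\Prob(E)\le\delta$.
\end{proof}

\paragraph{Remark.}
The use of convexity loses no generality. Suppose that the class is restricted to an arbitrary nonempty $\Theta_0\subset\Theta$, and that the assumptions hold only there. The proof of \eqref{eq:lip} still applies on $\Theta_0$; call its right side $D(W,W')$. Following \citet{mcshane1934}, define the loss at $W\in\Theta$ to be
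$\min\{B_\ell,\ \inf_{V\in\Theta_0}[\ell(f_V(x),y)+D(W,V)]\}$.
This agrees with the true loss on $\Theta_0$, lies in $[0,B_\ell]$, and satisfies \eqref{eq:lip} on $\Theta$ by the triangle inequality. The proof above then applies unchanged.

\section{Proofs of Theorems~\ref{thm:pop}, \ref{thm:A} and~\ref{thm:B}}
\label{app:main}

\begin{proof}
We use the training sample first and the test sample second.

\paragraph{Step 1: The training sample.}
Apply Lemma~\ref{lem:unif} to $S_{\mathrm{train}}$. With probability at least $1-\delta$ it bounds the gaps of both $\fnew$ and $\tilde f$, so Condition~2 gives
\begin{equation}
\label{eq:train}
R(\fnew)-R(\tilde f)\le\Ltrain(\fnew)-\Ltrain(\tilde f)+\epsilon_M\le\epsilon_M-\DERM .
\end{equation}
Since $R(\fpop)=R(\fold)-\Delta_R$, this proves Theorem~\ref{thm:pop}.

\paragraph{Step 2: The test sample.}
Let $g$ be $\fold$ or $\tilde f_S$, and condition on the training set and any training randomness. The $K$ test differences $\ell(\fnew(x),y)-\ell(g(x),y)$ are then independent and lie in $[-B_\ell,B_\ell]$. By \eqref{eq:hoeffding}, outside an event of probability at most $e^{-Kt^2/(2B_\ell^2)}$,
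\begin{equation}
\label{eq:test}
\Ltest(\fnew)-\Ltest(g)\le R(\fnew)-R(g)+t .
\end{equation}
For Theorem~\ref{thm:A}, take $g=\fold$ and $t=\Delta_R/2$, and bound the right side by Theorem~\ref{thm:pop}. For Theorem~\ref{thm:B}, take $g=\tilde f_S$ and $t=\kappa_K$, bound the right side by \eqref{eq:train}, and substitute $\Ltest(\tilde f_S)=\Ltest(\fold)-\DRtest$. These choices add $e^{-K\Delta_R^2/(8B_\ell^2)}$ and $\delta$, respectively, to the failure probability of Step~1.

If the two models in Theorem~\ref{thm:B} depend on the test set, Lemma~\ref{lem:unif} for $S_{\mathrm{test}}$ gives \eqref{eq:test} with $t=\epsilon_K$ and failure probability at most $\delta$. The strict-improvement claims follow directly from the three inequalities.
\end{proof}

\paragraph{Remark.}
A deterministic $\Delta_R$ presupposes a fixed reference model. If $\fold$ is instead fitted on $S_{\mathrm{train}}$, both steps remain valid. The margin $\Delta_R$ is then random, and the exponential in Theorem~\ref{thm:A} is replaced by its expectation.

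\section{Normalization Constants With and Without Engineering \texorpdfstring{$\varepsilon$}{epsilon}}
\label{app:norm}

It remains to verify \eqref{eq:norm} under Assumption~4. The same computation covers the stabilized operators. Write
\[
\mathcal N(a)=\operatorname{diag}(\gamma)\,\frac{Pa}{\sqrt{\|Pa\|^2/N+\varepsilon_{\mathrm{eng}}}},\qquad \varepsilon_{\mathrm{eng}}\ge0,\quad |\gamma_i|\le\gamma_{\max},
\]
where $P$ is the identity for RMSNorm and the centering projection for LayerNorm. Put $u=(Pa,\sqrt{N\varepsilon_{\mathrm{eng}}})\in\mathbb R^{N+1}$. Then $\mathcal N(a)$ is $\sqrt N\operatorname{diag}(\gamma)$ applied to the first $N$ coordinates of $u/\|u\|$, so we may take $B_{\mathrm{norm}}=\gamma_{\max}\sqrt N$. If $\|u\|,\|u'\|\ge r>0$, expanding the squares gives
\[
\|a-a'\|^2\ge\|u-u'\|^2
=(\|u\|-\|u'\|)^2+\|u\|\|u'\|\left\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\right\|^2
\ge r^2\left\|\frac u{\|u\|}-\frac{u'}{\|u'\|}\right\|^2 .
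\]
Hence $c_l=\gamma_{\max}\sqrt N/r$ is a valid Lipschitz constant. Assumption~4(iii) allows $r=r_{\min}$, and $\varepsilon_{\mathrm{eng}}>0$ allows $r=\sqrt{N\varepsilon_{\mathrm{eng}}}$. Both resulting constants are half the upper bounds given by \citet{cheng2026}, and our theorems hold with any valid $c_l$.

Affine maps also satisfy \eqref{eq:norm} on a bounded reachable set. Assumption~4$\epsilon$ therefore includes BatchNorm with frozen statistics, as well as an inserted block that has no normalization of its own.

\end{document}
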